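# A Covering Relaxation Approach to Appointment Scheduling with Nonconvex Piecewise Linear Cost Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider appointment scheduling for a fixed sequence of jobs on one processor, with waiting and idle costs that are nondecreasing and piecewise linear but need not be convex. The durations follow an arbitrary joint distribution, given as a list of scenarios. Ge, Wan, Wang and Zhang solved the problem for convex costs under a condition on their slopes, which holds in particular when idle time is charged at a uniform rate. We keep their slope condition and drop convexity. For every $\epsilon\in(0,1]$, we compute in polynomial time a schedule that costs at most $48/\epsilon$ times the optimum once its waiting times are divided by $1+\epsilon$ and its idle times by $2+\epsilon$. With linear idle costs only the waiting times need to be rescaled, and the order $1/\epsilon$ is then best possible under the Unique Games Conjecture. For costs that satisfy a doubling condition, we obtain a constant factor approximation with no rescaling. For concave waiting costs and linear idle costs the factor is 6, and this case is APX-hard. When only samples are available, the guarantees hold up to a further constant factor and an additive error.

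**Subject Classifications:** Health Care; Scheduling; Stochastic Programming; Nonconvex Costs; Approximation Algorithms

**Area of Review:** Optimization

## 1 Introduction

We consider the appointment scheduling problem of Begen and Queyranne [2011] with cost functions that need not be convex. A single processor serves $n$ jobs in a given order. Each job receives an appointment date in advance, and it starts at that date or when its predecessor ends, whichever is later. The durations are random. A job that ends early leaves the processor idle and incurs an underage cost. A job that ends late keeps its successor waiting and incurs an overage cost. The dates are chosen to minimize the expected sum of these costs.

The main applications are in health care, where many natural costs are not convex. A clinic may be judged by the number of patients who wait more than half an hour. A delay may trigger a fixed compensation, or a penalty with a cap. The convex envelope of such a bounded cost on $\mathbb R_+$ is zero, so convexifying the cost discards it.

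Our starting point is the work of Ge et al. [2011]. They pointed out that piecewise linear functions can represent any cost structure on an integer grid, and proved that an integer optimal schedule exists for all nondecreasing costs of this kind. Their algorithm, however, needs convexity as well as a condition on the slopes. We ask what can be computed without convexity. To our knowledge, no constant factor guarantee was known, even for a uniform idle rate and concave waiting costs.

For an arbitrary joint distribution given by scenarios, we obtain the following results.

- Ge et al. [2011] solve the problem when the costs are convex and satisfy their slope condition. Under the slope condition alone, we obtain ratio $48/\epsilon$ when our schedule is charged for its waiting times divided by $1+\epsilon$ and its idle times divided by $2+\epsilon$ (Theorem 2). For linear idle costs the ratio is $32/\epsilon$, and idle times are charged in full. With a uniform idle rate, this covers *all* nondecreasing, job-dependent, piecewise linear waiting costs. A similar guarantee holds without the slope condition if idle costs are bounded by a multiple of the waiting costs.

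- Under the slope condition, we also obtain ordinary approximation algorithms. The ratio is 6 for concave waiting costs and linear idle costs (Theorem 1). It is a constant whenever doubling a waiting or idle time multiplies its cost by at most a constant (Corollary 1). These ratios do not depend on the number of jobs, the distribution or the weights of the jobs.

- We show that the main concessions are necessary. The concave case is APX-hard (Theorem 3). Under the Unique Games Conjecture, rescaling waiting times by $1+\epsilon$ allows no ratio below $1/(4\epsilon)$, so there is no constant ratio without rescaling (Theorem 4). With no condition on the idle costs, every constant ratio is NP-hard to achieve (Proposition 2).

- Begen et al. [2012] and Ge et al. [2011] bound the number of samples needed for linear and convex costs. We carry our guarantees over to sampled data, losing a factor 4 and an additive error (Theorem 5).

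The main idea is to describe a schedule by the waiting and idle times that it produces in one *reference scenario*. In some scenario the optimal schedule costs no more than its average, so this description can be paid for. In the new variables the problem is almost a covering problem. Each constraint involves only three waiting times and the total idle time over an interval of jobs, and such constraints can be rounded whatever the shape of the costs.

Section 2 sets up the model. Section 3 derives the covering relaxation, and Section 4 rounds it. Section 5 proves the lower bounds, Section 6 treats sampling, and Section 7 concludes.

We close this section with the related literature. Denton and Gupta [2003] formulate the problem with linear costs as a two-stage stochastic program. Begen and Queyranne [2011] and Ge et al. [2011] obtain exact algorithms from L-convexity. Waiting time targets have been treated through a tailored delay measure (Qi [2017]), through chance constraints (Deng and Shen [2016], Bendavid et al. [2018]), and as hard limits in a robust model (Bauerhenne et al. [2024]). Schulz and Udwani [2019] give constant factor approximations for a robust model with linear or convex costs.

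Several of our tools come from elsewhere. Rounding at a quantile and then rescaling goes back to Lin and Vitter [1992]. Related bicriteria guarantees are known for time-cost tradeoffs (Skutella [1998]) and chance-constrained covering (Xie and Ahmed [2020]). Our truncated constraints are a weak form of the knapsack cover inequalities of Carr et al. [2000]. Bansal and Pruhs [2014] reduce a deterministic scheduling problem with general costs to geometric covering, and the geometric tool we use is a coloring theorem of Asinowski et al. [2013]. The reference scenario is analogous to the familiar fact that some data point is a 2-approximate median.

## 2 The Model and Relaxed Executions

We use the model of Ge et al. [2011], with the dates indexed one step earlier. Job $k\in\{1,\dots,n\}$ has duration $p_k(\omega)$ in scenario $\omega$. The first job starts at $A_0=0$, and $A_k$ is the appointment date of the job after job $k$ (a dummy job if $k=n$). The start times, waiting times and idle times are

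$$S_0=0,\quad S_k=\max(A_k,\,S_{k-1}+p_k),\quad W_k=S_k-A_k,\quad I_k=S_k-S_{k-1}-p_k .$$

We omit $\omega$ when it is clear. Put $P_k=p_1+\dots+p_k$ and $y_k=A_k-P_k$, so that $y_0=0$. Then

$$M_k:=S_k-P_k=\max_{0\le j\le k}y_j,\qquad W_k=M_k-y_k,\qquad I_k=M_k-M_{k-1}. \tag{1}$$

**Assumption 1.** The durations are integers in $[0,\bar p]$. Except in Section 6, their joint distribution is given as a list of $N$ scenarios with positive rational probabilities $\pi_\omega$.

**Assumption 2.** The overage costs $o_k$ and underage costs $u_k$ are continuous, nondecreasing, piecewise linear functions on $\mathbb R_+$ that vanish at 0. Each is given by a finite list of integer break points and rational slopes.

Both assumptions are in force throughout. Polynomial time means polynomial in the binary length of the input. For *stretch factors* $\sigma,\rho\ge1$, define

$$g_{\sigma,\rho}(A)=\mathbb E_\omega\sum_{k=1}^n\big[o_k(W_k/\sigma)+u_k(I_k/\rho)\big].$$

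The true objective is $g=g_{1,1}$, and $\mathrm{OPT}=\min_A g(A)$. All our guarantees are relative to this unstretched optimum.

The first lemma restates Theorem 1 of Ge et al. [2011] in the form we need. For a positive integer $K$, let $\mathcal A_K$ be the set of schedules with $A_k\in K^{-1}\mathbb Z$ and $0\le A_k\le k\bar p$ for all $k$. Such schedules have $S_k\le k\bar p$, so all their waiting and idle times are at most $n\bar p$.

**Lemma 1.** *If $\sigma,\rho\in K^{-1}\mathbb Z$, then for every schedule $A$ there is $A'\in\mathcal A_K$ with $g_{\sigma,\rho}(A')\le g_{\sigma,\rho}(A)$. For rational $A$, it can be found in polynomial time.*

**Proof.** Apply $\phi(x)=\lfloor Kx+s\rfloor/K$ to all dates, with $s$ uniform on $[0,1)$. The map $\phi$ commutes with maxima and with adding integers, so $S_k$ becomes $\phi(S_k)$. Each $W_k$ and $I_k$ therefore moves to an adjacent point of $K^{-1}\mathbb Z$ and keeps its mean. The stretched costs are linear between adjacent points. Hence one of the at most $n+1$ outcomes costs no more than $A$.

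Next process $k=1,\dots,n$ in order, writing $C_k=S_{k-1}+p_k$. If $A_k<\min_\omega C_k$, raise $A_k$ to that value. If $A_k>\max_\omega C_k$, lower $A_k,\dots,A_n$ by the excess. Neither step increases any waiting or idle time, and by induction the result lies in $\mathcal A_K$. □

The relaxation of Ge et al. [2011] lets the processor start a job later than necessary. Accordingly, a *relaxed execution* of $A$ in scenario $\omega$ is a sequence $0=\tilde M_0\le\tilde M_1\le\dots\le\tilde M_n$ with $\tilde M_k\ge y_k$ for all $k$. Its waiting and idle times are $\tilde W_k=\tilde M_k-y_k$ and $\tilde I_k=\tilde M_k-\tilde M_{k-1}$.

Our main algorithm constructs good relaxed executions for all costs satisfying Assumption 2. A further condition is needed only to return to the actual execution (1). Let $\underline u_k$ and $\underline o_k$ be the smallest slopes of $u_k$ and $o_k$, and let $\bar u_k$ be the largest slope of $u_k$. Either of the following suffices.

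**Slope condition (S):** $\underline u_k+\underline o_k\ge\bar u_{k+1}$ for $k=1,\dots,n-1$. This is condition (19) of Ge et al. [2011], without convexity. It holds for arbitrary $o_k$ if the $u_k$ are linear with equal or nonincreasing rates.

**Domination condition (D):** $u_{k+1}(x)\le\kappa\,o_k(x)$ for all $x\ge0$ and $k=1,\dots,n-1$. It holds with $\kappa=1$ if one loss function, of any shape, is applied to all waiting and idle times.

**Lemma 2.** *Fix a schedule, a scenario and a relaxed execution, and let $\tilde c=\sum_k[o_k(\tilde W_k/\sigma)+u_k(\tilde I_k/\rho)]$.*

*(a) Under (S), if $\sigma\le\rho$, then $\sum_k[o_k(W_k/\sigma)+u_k(I_k/\rho)]\le\tilde c$.*

*(b) Under (D), $\sum_k[o_k(W_k/\sigma)+u_k(I_k/(\sigma+\rho))]\le(1+\kappa)\tilde c$.*

**Proof.** Let $e_k=\tilde M_k-M_k$. Then $e_0=0$, $e_k\ge0$, $\tilde W_k=W_k+e_k$ and $\tilde I_k=I_k+e_k-e_{k-1}$.

For (a), the slope bounds give

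$$o_k(\tilde W_k/\sigma)\ge o_k(W_k/\sigma)+\frac{\underline o_ke_k}{\rho},\qquad u_k(\tilde I_k/\rho)\ge u_k(I_k/\rho)+\frac{\underline u_ke_k-\bar u_ke_{k-1}}{\rho}.$$

In the sum over $k$, every $e_k$ has a nonnegative coefficient by (S).

For (b), we have $W_k\le\tilde W_k$ and $I_k\le\tilde I_k+\tilde W_{k-1}$, where $\tilde W_0=0$. Hence $I_k/(\sigma+\rho)\le\max(\tilde I_k/\rho,\tilde W_{k-1}/\sigma)$, and

$$u_k(I_k/(\sigma+\rho))\le u_k(\tilde I_k/\rho)+u_k(\tilde W_{k-1}/\sigma).$$

Apply (D) to the last term and sum over $k$. □

## 3 The Covering Relaxation

In this section we eliminate the appointment dates. Fix a reference scenario $\omega_0$. For distinct $j,k\in\{0,\dots,n\}$, in either order, define

$$\xi_k(\omega)=P_k(\omega)-P_k(\omega_0),\qquad d_{jk}(\omega)=\xi_k(\omega)-\xi_j(\omega),$$

and let $J_{jk}=\{i:\min(j,k)<i\le\max(j,k)\}$. We write $x(J)=\sum_{i\in J}x_i$.

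The new variables are nonnegative vectors $z,w$ and, for each scenario, nonnegative vectors $b(\omega),t(\omega)$. We set $w_0=t_0(\omega)=0$. The vectors $z$ and $w$ stand for the idle and waiting times in the reference scenario, and $b(\omega)$ and $t(\omega)$ stand for those in scenario $\omega$. For every $\omega$ and every ordered pair $j\ne k$, we require

$$x(J_{jk})+w_j+t_k(\omega)\ \ge\ d_{jk}(\omega)+w_k,\qquad\text{where } x=\begin{cases}z&\text{if }j<k,\\ b(\omega)&\text{if }j>k.\end{cases} \tag{2}$$

**Proposition 1.** *(a) For every schedule, the vectors $z=I(\omega_0)$, $w=W(\omega_0)$, $b(\omega)=I(\omega)$ and $t(\omega)=W(\omega)$ satisfy (2).*

*(b) Conversely, given any solution of (2), the schedule*

$$A_k=P_k(\omega_0)+z_1+\dots+z_k-w_k \tag{3}$$

*has in every scenario $\omega$ a relaxed execution with $\tilde W_k\le t_k(\omega)$ and $\tilde I_k\le b_k(\omega)+z_k$ for all $k$.*

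**Proof.** Equation (3) holds in both parts, in (a) because of (1). Fix $\omega$ and put $c=b(\omega)+z$. For $j<k$, (3) gives

$$y_k-y_j=z(J_{jk})+w_j-w_k-d_{jk}.$$

So the constraints (2) for $(j,k)$ and $(k,j)$ are equivalent, respectively, to

$$y_j\le y_k+t_k\qquad\text{and}\qquad y_k-c(J_{jk})\le y_j+t_j. \tag{4}$$

In (a), these follow from $y_j\le M_k=y_k+W_k$ and $y_k\le M_k=y_j+W_j+I(J_{jk})$.

In (b), define

$$\tilde M_k=\max_{0\le l\le n}\Big(y_l-\sum_{k<i\le l}c_i\Big),$$

where empty sums are zero. As $k-1$ increases to $k$, each term of the maximum grows by 0 or by $c_k$. Thus $0\le\tilde M_k-\tilde M_{k-1}\le c_k$. By (4), $y_k\le\tilde M_k\le y_k+t_k$. In particular $\tilde M_0=0$. □

We now relax (2) to a linear program. Each variable is replaced by a random variable, written in boldface, and the program chooses only the marginal distributions. We keep $\mathbf w_0=\mathbf t_0(\omega)=0$. For a nonnegative random variable $X$ and $D\ge0$, write

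$$\langle X\rangle_D=\mathbb E\min(X,D).$$

Let $T\ge1$ be the least power of two with $T\ge n\bar p$, and let $\mathcal L=\{0,1,2,4,\dots,T\}$. The program $\mathrm{LP}(\omega_0)$ minimizes

$$\sum_k\mathbb E\big[o_k(\mathbf w_k)+u_k(\mathbf z_k)\big]+\sum_\omega\pi_\omega\sum_k\mathbb E\big[o_k(\mathbf t_k(\omega))+u_k(\mathbf b_k(\omega))\big]. \tag{5}$$

For every constraint (2) and every $L\in\mathcal L$ with $D:=d_{jk}(\omega)+L>0$, it imposes

$$\sum_{i\in J_{jk}}\langle\mathbf x_i\rangle_D+\langle\mathbf w_j\rangle_D+\langle\mathbf t_k(\omega)\rangle_D\ \ge\ d_{jk}(\omega)+\langle\mathbf w_k\rangle_L . \tag{6}$$

All distributions are supported on a set $\mathcal V$ of integers. It consists of $\mathcal L$ together with those numbers $D$ and those break points of the costs that lie in $[0,T]$. There are $O(n^2N|\mathcal L|)$ constraints (6), and both (5) and (6) are linear in the probabilities. So $\mathrm{LP}(\omega_0)$ is a linear program of polynomial size.

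**Lemma 3.** *For some $\omega_0$, the optimal value of $\mathrm{LP}(\omega_0)$ is at most $2\,\mathrm{OPT}$.*

**Proof.** Take an optimal schedule in $\mathcal A_1$, and a scenario $\omega_0$ in which it costs at most $\mathrm{OPT}$. The values in Proposition 1(a) lie in $[0,T]$. As point masses, they give (5) a value of at most $2\,\mathrm{OPT}$. They also satisfy (6), because its left side is at least

$$\min\big(x(J_{jk})+w_j+t_k,\,D\big)\ \ge\ \min(d_{jk}+w_k,\,d_{jk}+L)\ =\ d_{jk}+\min(w_k,L).$$

Now replace each value outside $\mathcal V$ by the distribution on its two neighbors in $\mathcal V$ that has the same mean. Every function in (5) and (6) is linear between neighbors, so no term changes. □

Our algorithms solve all $N$ programs and keep a solution of least value. From now on, $\omega_0$ and the boldface variables refer to that solution, and $\Lambda\le2\,\mathrm{OPT}$ denotes its value.

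## 4 Rounding and Polynomial Time Algorithms

We begin with concave waiting costs, for which the constraints with $L=0$ are enough. This case includes fixed charges for any delay and capped linear penalties.

**Theorem 1.** *Suppose that the $o_k$ are concave, the $u_k$ are linear, and (S) holds. Then an integer schedule with $g(A)\le6\,\mathrm{OPT}$ can be computed in polynomial time.*

**Proof.** Let $r(X)=\max\{D\ge0:\langle X\rangle_D\ge D/3\}$. A concave cost $o$ satisfies $o(x)\ge o(r)\min(x,r)/r$ for all $r>0$. Therefore $o(r(X))\le3\,\mathbb E\,o(X)$. Set

$$z_k=3\,\mathbb E\mathbf z_k,\quad b_k(\omega)=3\,\mathbb E\mathbf b_k(\omega),\quad w_k=r(\mathbf w_k),\quad t_k(\omega)=r(\mathbf t_k(\omega))+w_k.$$

Consider a constraint (2), and put $d=d_{jk}(\omega)$. It now reads

$$x(J_{jk})+r(\mathbf w_j)+r(\mathbf t_k(\omega))\ge d,$$

which is trivial if $d\le0$. If $d>0$, take (6) with $L=0$. One of the three terms on its left is at least $d/3$, and the corresponding rounded term is then at least $d$. So (2) holds.

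Define $A$ by (3). All the costs are subadditive, so the relaxed executions of Proposition 1(b) have expected cost at most $3\Lambda\le6\,\mathrm{OPT}$. Lemma 2(a) and Lemma 1 complete the proof. □

Our main theorem makes no assumption on the shape of the costs.

**Theorem 2.** *For every rational $\epsilon\in(0,1]$, a schedule $A$ with the following guarantee can be computed in polynomial time.*

*(a) Under (S): $g_{1+\epsilon,\,2+\epsilon}(A)\le(48/\epsilon)\,\mathrm{OPT}$.*

*(b) Under (D): $g_{1+\epsilon,\,3+2\epsilon}(A)\le(48(1+\kappa)/\epsilon)\,\mathrm{OPT}$.*

*(c) Under (S), if the $u_k$ are linear: $g_{1+\epsilon,\,1}(A)\le(32/\epsilon)\,\mathrm{OPT}$.*

Before proving it, we record a consequence for the true objective. Call a cost function $f$ *$\Gamma$-doubling*, where $\Gamma\ge1$, if $f(2x)\le\Gamma f(x)$ for all $x\ge0$. Concave costs are 2-doubling. For $q\ge1$, the interpolation of $x^q$ at the integers is $2^q$-doubling. The property is preserved by nonnegative combinations, minima, maxima and caps.

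**Corollary 1.** *If all $o_k$ and $u_k$ are $\Gamma$-doubling, then $g$ can be minimized in polynomial time within a factor $48\Gamma^2$ under (S), and within a factor $48(1+\kappa)\Gamma^3$ under (D).*

**Proof.** Take $\epsilon=1$, and use $g\le\Gamma^2g_{2,3}$ and $g\le\Gamma^3g_{2,5}$. □

The proof of Theorem 2 rounds the waiting variables at quantiles. For a nonnegative, finitely supported $X$ and $\beta\in(0,1]$, let

$$q_X(\beta)=\max\{v:\Pr(X\ge v)\ge\beta\}.$$

If $\tau=q_X(\delta)$, then $\Pr(X\ge\tau)\ge\delta>\Pr(X>\tau)$. So for every nonnegative nondecreasing $f$ and every $D\ge0$,

$$f(\tau)\le\mathbb Ef(X)/\delta,\qquad \langle X\rangle_D\le\langle X\rangle_\tau+\delta D\le\tau+\delta D. \tag{7}$$

Rounding the idle variables this way would lose $\delta D$ for every job in $J_{jk}$. To lose only $O(\delta D)$ on the whole interval, we use the following result. It is contained in the proof of Theorem 3.1 of Asinowski et al. [2013], and we recall their argument because we need property (ii).

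**Lemma 4.** (Asinowski et al. [2013]) *Given finitely many points on a line, each with a height, one can color some of them with $n$ colors in polynomial time so that:*

*(i) for every $s$, among the points of height at least $s$, any $3n-2$ consecutive ones include all colors;*

*(ii) any two points of the same color have at least $n-1$ points between them.*

**Proof.** Insert the points, uncolored, in order of nonincreasing height. Among the points present, maintain (ii) and the property that no $3n-2$ consecutive points miss a color.

Suppose an insertion creates a maximal run of $3n-2$ points that misses color $c$. By (ii), the colors on its $n$ middle points are distinct. None is $c$, so one middle point is uncolored. Give it color $c$. This breaks the run and preserves (ii). Do the same for every other color that needs it. Colors never change, so (i) holds at the end. □

**Lemma 5.** *Let $X_1,\dots,X_n$ be nonnegative random variables with given finite distributions, let $f_1,\dots,f_n$ be nonnegative and nondecreasing, and let $0<\delta\le1/3$. In polynomial time one can find $x\in\mathbb R^n_+$ such that*

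$$\sum_if_i(x_i)\le\frac1\delta\sum_i\mathbb Ef_i(X_i)\qquad\text{and}\qquad x(J)\ge\sum_{i\in J}\langle X_i\rangle_D-4\delta D$$

*for every interval $J\subseteq\{1,\dots,n\}$ and every $D\ge0$.*

**Proof.** For $i,l\in\{1,\dots,n\}$, let $v_{il}=q_{X_i}(\delta l/n)$, and let $\tau_i=v_{in}$. The function $q_{X_i}$ is nonincreasing, and at a uniform argument it is distributed as $X_i$. Hence

$$\frac\delta n\sum_lf_i(v_{il})\le\int_0^\delta f_i(q_{X_i}(\beta))\,d\beta\le\mathbb Ef_i(X_i). \tag{8}$$

Place the pairs $(i,l)$ on a line in lexicographic order, with heights $v_{il}-\tau_i\ge0$, and apply Lemma 4. By (ii), no color is repeated among the $n$ points with a given $i$. Extend the coloring so that each color occurs exactly once for each $i$.

Each color defines a vector $x$, by $x_i=v_{il}$ when $(i,l)$ has that color. Choose the cheapest of these $n$ vectors. It satisfies the cost bound by (8).

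Fix an interval $J$. For $s>0$, put $\varphi(s)=\sum_{i\in J}\Pr(X_i\ge\tau_i+s)$. Each of these probabilities is below $\delta$, so exactly $\lfloor(n/\delta)\Pr(X_i\ge\tau_i+s)\rfloor$ points $(i,l)$ have height at least $s$. Thus at least $n\varphi(s)/\delta-n$ such points have $i\in J$, and they are consecutive among the points of height at least $s$. By (i),

$$\#\{i\in J:x_i-\tau_i\ge s\}\ \ge\ \frac{n\varphi(s)/\delta-n}{3n}-1\ =\ \frac{\varphi(s)-4\delta}{3\delta}.$$

Integrate over $0<s\le D$, and put $R=\int_0^D\varphi(s)\,ds$. This gives $x(J)-\tau(J)\ge(R-4\delta D)/(3\delta)$. The left side is nonnegative and $3\delta\le1$, so

$$x(J)\ge\tau(J)+R-4\delta D.$$

Finally, $R=\sum_{i\in J}\langle(X_i-\tau_i)^+\rangle_D$, so $\tau(J)+R\ge\sum_{i\in J}\langle X_i\rangle_D$. □

**Proof of Theorem 2:** Let $\lambda=1+\epsilon/3$, and define $\delta$ by $6\delta\lambda=\lambda-1$. Then $\delta=\epsilon/(18+6\epsilon)\ge\epsilon/24$.

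*Rounding.* Put $\tau_k=q_{\mathbf w_k}(\delta)$ and $\tau_k(\omega)=q_{\mathbf t_k(\omega)}(\delta)$. Let $L_k$ be the least element of $\mathcal L$ with $L_k\ge\tau_k$. Since $\tau_k$ is an integer in $[0,T]$, $L_k$ exists and $L_k\le2\tau_k$.

Apply Lemma 5, with $f_i=u_i$, to $\mathbf z$ and separately to each $\mathbf b(\omega)$. Call the results $\hat z$ and $\hat b(\omega)$. Set

$$z=\lambda\hat z,\quad b(\omega)=\lambda\hat b(\omega),\quad w_k=\lambda\langle\mathbf w_k\rangle_{\tau_k},\quad t_k(\omega)=\lambda\tau_k(\omega)+(\lambda-1)L_k .$$

Note that $w_0=t_0(\omega)=0$. The algorithm returns the schedule (3).

*Feasibility.* Consider a constraint (2), and put $d=d_{jk}(\omega)$ and $D=d+L_k$. If $D\le0$, then

$$d+w_k\le-L_k+\lambda L_k\le t_k(\omega),$$

so the constraint holds.

If $D>0$, multiply (6), with $L=L_k$, by $\lambda$. Bound the sum on its left by Lemma 5 and the other two terms by (7). On its right, use $\lambda\langle\mathbf w_k\rangle_{L_k}\ge w_k$. We obtain

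$$x(J_{jk})+w_j+\lambda\tau_k(\omega)+6\delta\lambda D\ \ge\ \lambda d+w_k .$$

Since $6\delta\lambda D=(\lambda-1)d+(\lambda-1)L_k$, this is exactly (2).

*Cost.* Proposition 1(b) now gives relaxed executions with

$$\tilde W_k\le t_k(\omega)\le(3\lambda-2)\max(\tau_k(\omega),\tau_k),\qquad \tilde I_k\le2\lambda\max(\hat b_k(\omega),\hat z_k).$$

Here $3\lambda-2=1+\epsilon$ and $2\lambda\le2+\epsilon$. Therefore

$$o_k\Big(\frac{\tilde W_k}{1+\epsilon}\Big)+u_k\Big(\frac{\tilde I_k}{2+\epsilon}\Big)\le o_k(\tau_k)+u_k(\hat z_k)+o_k(\tau_k(\omega))+u_k(\hat b_k(\omega)).$$

Sum over $k$ and average over $\omega$. By (7) and Lemma 5, the result is at most $\Lambda/\delta\le(48/\epsilon)\,\mathrm{OPT}$. Lemma 2 gives (a) and (b).

For (c), take $\hat z=\mathbb E\mathbf z$ and $\hat b(\omega)=\mathbb E\mathbf b(\omega)$ instead of using Lemma 5. The loss $4\delta D$ disappears, so we may define $\delta$ by $2\delta\lambda=\lambda-1$. Then $\delta\ge\epsilon/8$. By linearity,

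$$u_k(\tilde I_k/(1+\epsilon))\le\mathbb Eu_k(\mathbf z_k)+\mathbb Eu_k(\mathbf b_k(\omega)).$$

Lemma 2(a) gives $g_{1+\epsilon,1+\epsilon}(A)\le\Lambda/\delta\le(16/\epsilon)\,\mathrm{OPT}$. Removing the stretch from the linear idle costs loses a factor of at most 2. □

## 5 Hardness of Approximation

Our reductions specify each scenario by integer offsets $\theta_1,\dots,\theta_n$, with $\theta_0=0$. Offsets that are not mentioned are zero. Let $B$ be twice the largest absolute offset in any scenario, and set $p_k=B+\theta_{k-1}-\theta_k\ge0$. In the coordinates $x_k=A_k-kB$, we then have

$$y_k=x_k+\theta_k .$$

By (1), the total idle time in a scenario is $M_n$. We say that job $k$ *waits* when $W_k>0$. Scenarios may be given weights in place of probabilities, since normalizing only scales the objective.

We first show that Theorem 1 cannot be improved to an approximation scheme. For integer schedules, the objective below is the expected idle time plus the expected number of jobs that wait.

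**Theorem 3.** *Minimizing $g$ is APX-hard, even if $u_k(x)=x$ and $o_k(x)=\min(x,1)$ for all $k$.*

**Proof.** We reduce from vertex cover in cubic graphs, which is APX-hard (Alimonti and Kann [2000]). Let the graph have vertex set $V$, edges $1,\dots,m$ and minimum cover size $\nu$. Note that $\nu\ge m/3$.

For each edge $e$ in order, create two jobs, one belonging to each endpoint. Give the first the target $a_k=e$ and the second the target $a_k=e-1$. Then append $m$ terminal jobs with target $m$. With $H=32m|V|$, the scenarios are:

- scenario I, of weight 1, with $\theta=0$;
- scenario II, of weight 1, with $\theta_k=-a_k$ for all $k$;
- for each vertex $v$, a scenario of weight $4/H$ with $\theta_k=H$ on the three jobs of $v$.

*From a cover to a schedule.* Let $Z$ be a minimum cover. Set $x_k=a_k$ for terminal jobs and jobs of vertices in $Z$, and $x_k=-H$ for the others.

Scenario I has idle time $m$, and scenario II has none. A job with $x_k=-H$ waits in both. The only other waiting in these two scenarios occurs in scenario I, at the second job of an edge with both endpoints in $Z$. So an edge with $c_e\in\{1,2\}$ endpoints in $Z$ contributes $3-c_e$, and $\sum_ec_e=3\nu$.

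The scenario of $v$ costs at most $H+4m$ if $v\in Z$, and at most $4m$ otherwise. The weighted total is at most

$$m+(3m-3\nu)+4\nu+\tfrac12=4m+\nu+\tfrac12.$$

*From a schedule to a cover.* By Lemma 1, we may assume that $x$ is integer. Let $Z$ be the set of vertices that have a job with $x_k\ge0$, and let $\nu'$ be the number of edges not covered by $Z$. For $v\in Z$, the scenario of $v$ has idle time at least $H$. These scenarios contribute at least $4|Z|$.

Now consider scenarios I and II. Call a job *punctual* if it waits in neither. A punctual job satisfies $M_k^{\rm I}-M_k^{\rm II}=a_k$. Let $r$ be the number of edges with two punctual jobs. At each such edge $M^{\rm I}-M^{\rm II}$ falls by one, so $M^{\rm II}$ rises by at least one. Hence scenario II has idle time at least $r$.

If some terminal job is punctual, scenario I has idle time at least $m$. Otherwise the terminal jobs have waiting cost at least $m$.

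A job with $x_k<0$ waits in both scenarios. So an edge with $c_e=0,1,2$ endpoints in $Z$ has waiting cost at least $4,2,1$, respectively, except that the last bound drops to 0 when both its jobs are punctual. The weighted total is therefore at least

$$4|Z|+r+m+(3m-3|Z|+\nu'-r)=4m+|Z|+\nu'.$$

The set $Z$ extends to a cover of size at most $|Z|+\nu'$. So for $\alpha\le1$, a $(1+\alpha)$-approximate schedule yields a cover of size at most $(1+13\alpha)\nu+1$. □

Next we show that the tradeoff in Theorem 2 has the right order. We use Theorem 1.1 of Svensson [2013], which implies the following. Under the Unique Games Conjecture of Khot [2002], for every integer $h\ge2$ and every $\zeta>0$, it is NP-hard to distinguish two cases for a directed acyclic graph $(V,E)$:

- **Yes:** deleting at most $(1/h+\zeta)|V|$ vertices leaves no path with $h$ vertices.
- **No:** every set of at least $\zeta|V|$ vertices induces a subgraph containing a path with at least $|V|^{1-\zeta}$ vertices.

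A proof of the conjecture has been announced in a recent preprint (OpenAI [2026]). We state it as a hypothesis.

**Theorem 4.** *Assume the Unique Games Conjecture. Fix a rational $\epsilon\in(0,1/4)$ and constants $\rho\ge1$ and $1\le c<1/(4\epsilon)$. It is NP-hard to find a schedule with $g_{1+\epsilon,\rho}(A)\le c\,\mathrm{OPT}$. This holds even if all $u_k$ are the same linear function and all $o_k$ are the same threshold cost. In particular, $g$ is NP-hard to minimize within any constant factor on such instances.*

**Proof.** We may assume that $\rho$ is an integer. Let $h=\lceil1/(4\epsilon)\rceil$, so that $h>c$ and $4(h-1)\epsilon<1$. For a positive integer $U$, put

$$R=(h-1)U,\qquad s=2R\epsilon+1+\epsilon .$$

Since $4(h-1)\epsilon<1$, we can fix a constant $U$ with $U-2s\ge1$. All jobs have the threshold cost $o(x)=\min(1,(x-2R)^+)$. Thus $o(W/(1+\epsilon))=1$ whenever $W\ge2R+s$.

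For each vertex $v$ in topological order, create a job $v^-$ followed by a job $v^+$. A *test* is a triple $(j,k,\Delta)$ with $j<k$, standing for the inequality $x_k-x_j\ge\Delta$. Each vertex $v$ gives the test $(v^-,v^+,U)$. Each arc $(v,v')$ gives the test $(v^+,v'^-,0)$. Let $m$ be the number of tests.

The idle rate is $1/(Rm)$. Each test has a scenario of probability $\eta=1/(2\rho Rm|V|)$, with $\theta_j=R$ and $\theta_k=-R-\Delta$. In this scenario,

$$y_j-y_k=2R+\Delta-(x_k-x_j). \tag{9}$$

The remaining probability, which is at least $1/2$, goes to a base scenario with $\theta=0$.

*Yes case.* Let $Z$ be the deleted set. For $v\in Z$, set $x_{v^-}=0$ and $x_{v^+}=-R$. For $v\notin Z$, let $\ell(v)\le h-1$ be the largest number of vertices on a path that avoids $Z$ and ends at $v$. Set $x_{v^+}=-R+\ell(v)U$ and $x_{v^-}=x_{v^+}-U$. All coordinates lie in $[-R,0]$, and only the vertex tests of $Z$ are violated.

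The base scenario costs nothing. In a test scenario, $y_j\in[0,R]$ and all other $y_i$ are nonpositive. The idle time is at most $R$, and every job other than $k$ waits at most $2R$. By (9), so does job $k$ if the test holds. Hence

$$\mathrm{OPT}\le\eta(|Z|+1)\le\eta\big((1/h+\zeta)|V|+1\big).$$

*No case.* Suppose that $g_{1+\epsilon,\rho}(A)\le(1-\zeta)\eta|V|$. This is less than $1/2$, so in the base scenario every job waits less than $2R+s$. The idle time in that scenario is at most $2\rho Rm\eta|V|=1$. Thus every $x_k$ lies in $(-2R-s,\,1]$.

Say that a test *fails* if $x_k-x_j\le\Delta-s$. By (9), each failed test contributes at least $\eta$ to the stretched cost. So at most $(1-\zeta)|V|$ tests fail. For each of them, delete the vertex to which job $k$ belongs. At least $\zeta|V|$ vertices remain.

Along a path of $r$ remaining vertices no test fails, so $x$ increases by at least $r(U-2s)\ge r$. Hence $r\le2R+s+1$, a constant. For large $|V|$, this contradicts the No case. So in the No case every schedule has $g_{1+\epsilon,\rho}(A)>(1-\zeta)\eta|V|$.

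Since $c<h$, in the Yes case $c\,\mathrm{OPT}\le(1-\zeta)\eta|V|$ when $\zeta$ is small and $|V|$ is large. Evaluating the returned schedule therefore distinguishes the two cases. The last assertion follows by taking $\epsilon$ small, because $g_{1+\epsilon,1}\le g$. □

Finally, conditions (S) and (D) cannot simply be omitted.

**Proposition 2.** *For any constants $c,\sigma,\rho\ge1$, finding a schedule with $g_{\sigma,\rho}(A)\le c\,\mathrm{OPT}$ is NP-hard for general linear costs.*

**Proof.** Stretching changes linear costs by at most a constant factor, so we may take $\sigma=\rho=1$ and $c$ an integer. Set cover is NP-hard to approximate within any constant (Dinur and Steurer [2014]). Take an instance with sets $1,\dots,m$ and ground set $E$.

Jobs $1,\dots,m$ have idle rate 1 and waiting rate 0. Job $m+1$ has both rates 0. Job $m+2$ has both rates $(c(m+1)+1)|E|$. The scenarios are:

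- a base scenario of weight 1, with $\theta=0$;
- for each set $j$, one of weight 1 with $\theta_j=\theta_{m+1}=\theta_{m+2}=1$;
- for each element, one of weight $1/|E|$ with offset 1 on job $m+2$ and on the sets containing that element.

Given a cover $Z$, set $x_j=-1$ for sets outside $Z$, and set all other coordinates to 0. This schedule costs $|Z|+1$.

Conversely, take an integer schedule of cost at most $c(m+1)$. It has $W_{m+2}=I_{m+2}=0$, that is, $y_{m+2}=M_{m+1}$, in every scenario. The base scenario gives $x_{m+2}=\mu:=\max_{0\le k\le m+1}x_k$. The element scenarios then show that $Z=\{1\le j\le m:x_j=\mu\}$ is a cover. For $j\in Z$, the scenario of set $j$ has $I_j\ge1$, so the schedule costs at least $|Z|$. A $c$-approximate schedule thus gives a $2c$-approximate cover. □

## 6 Scheduling from Samples

Now suppose that the distribution on $\{0,\dots,\bar p\}^n$ is accessible only through independent samples. This also covers independent durations given by their marginals. We run one of our algorithms on the empirical distribution of $N$ samples, and move its output into $\mathcal A_K$ by Lemma 1. Call the result $\hat A$.

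For Theorem 2 we take $\epsilon=1/K$. For Theorem 1 and Corollary 1 we take $K=\sigma=\rho=1$. Let $c$ be the ratio and $\sigma,\rho$ the stretch factors of the algorithm used. Let $F=\sum_k[o_k(n\bar p)+u_k(n\bar p)]$, which we may assume is positive.

**Theorem 5.** *Suppose the costs satisfy the hypotheses of the algorithm used. Let $\gamma>0$ and $0<\beta<1$. If*

$$N\ge\frac{8F}{\gamma}\Big(n\ln(Kn\bar p+1)+\ln\frac2\beta\Big),$$

*then $g_{\sigma,\rho}(\hat A)\le4c\max(\mathrm{OPT},\gamma)$ with probability at least $1-\beta$.*

**Proof.** As in Kleywegt et al. [2002] and Ge et al. [2011], we take a union bound over schedules. We have $|\mathcal A_K|\le(Kn\bar p+1)^n$, and every schedule in $\mathcal A_K$ costs at most $F$ in every scenario. Let $\hat g$ denote empirical costs, and let $A^*\in\mathcal A_1$ be optimal.

By the multiplicative Chernoff bounds, each of the following events has probability at most $\exp(-N\gamma/(8F))$:

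- $\hat g_{\sigma,\rho}(A)\le g_{\sigma,\rho}(A)/2$, for a fixed $A\in\mathcal A_K$ with $g_{\sigma,\rho}(A)\ge\gamma$;
- $\hat g(A^*)\ge2\max(\mathrm{OPT},\gamma)$.

With probability at least $1-\beta$, none of them occurs. Then either $g_{\sigma,\rho}(\hat A)<\gamma$, or

$$g_{\sigma,\rho}(\hat A)\le2\hat g_{\sigma,\rho}(\hat A)\le2c\,\hat g(A^*)\le4c\max(\mathrm{OPT},\gamma).\qquad\square$$

## 7 Final Remarks

For a uniform idle rate and a distribution given by scenarios, we now know how the shape of the waiting costs affects the difficulty of the problem. Convex costs can be handled exactly, by Ge et al. [2011]. Concave costs, and doubling costs in general, admit a constant factor but no approximation scheme unless P = NP. Arbitrary nondecreasing costs admit ratio $O(1/\epsilon)$ with stretch $1+\epsilon$, and this order is optimal under the Unique Games Conjecture.

We have not optimized the constants, and the linear programs are large. Three questions remain open here. The first is the best ratio for concave costs, which is at most 6. The second is whether the stretch on nonlinear idle costs can be reduced from $2+\epsilon$ to $1+\epsilon$; the factor 2 comes from the sum $b_k(\omega)+z_k$ in Proposition 1. The third is whether a reference scenario gives similar guarantees when the jobs form a precedence network rather than a chain.
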